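# A Sharp Order Condition for Nonparametric Instrumental Variables: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) regression uses a $q$-dimensional instrument to learn the effect of a $p$-dimensional treatment under hidden confounding. Linear models require $q\ge p$. This order condition is commonly carried over to nonparametric models, although its status there is unsettled. We determine the correct condition when the joint density of treatment and instrument is perturbed by an arbitrarily small Gaussian field. First, we prove a zero–one law: a structural function of Sobolev smoothness $\beta$ is identified almost surely if an explicit series diverges, and almost never otherwise. Second, for Matérn fields the criterion becomes $q+2\beta\ge p$. Thus the classical rule is exact for $\beta=0$, and each derivative replaces two instruments. Finally, for Matérn fields with $q<p$, we find the minimax rate of estimation given the design, up to constants, for every $\beta$.

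## 1 Introduction

Regression does not recover a causal effect when the treatment $X$ and the outcome $Y$ have hidden common causes. IV methods address this with a variable $Z$ that moves the treatment but is unrelated to the structural error. Series, kernel and neural versions now allow the structural function to be nonparametric (Newey and Powell, 2003; Hartford et al., 2017; Singh et al., 2019). Before any of them can succeed, the population distribution must determine that function. The property that ensures this is *completeness*, which also underlies causal inference with proxies (Miao et al., 2018).

Completeness cannot be tested without further restrictions (Canay et al., 2013), so it is often judged by counting dimensions. The *order condition* asks that $q=\dim Z$ be at least $p=\dim X$. It is necessary in the Gaussian model (Newey and Powell, 2003), and Deaner (2018) recommends it as a precaution in general. The rule is costly, since treatments often have many coordinates and valid instruments are scarce.

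Existing theory gives conflicting guidance on this rule. The standard examples of complete distributions have $q\ge p$ (D'Haultfœuille, 2011; Hu and Shiu, 2018). Genericity theorems say that incompleteness is exceptional, by arguments in which $p$ and $q$ play no role (Chen et al., 2014; Andrews, 2017). Minimax theory takes identification and the degree of ill-posedness as assumptions (Hall and Horowitz, 2005; Chen and Reiss, 2011). This leaves two questions. How many instruments does a typical smooth distribution need? What does it cost to have fewer instruments than treatments?

### 1.1 Our contributions

We answer both questions for densities obtained by adding a Gaussian field to a smooth base density.

First, we give a necessary and sufficient condition for identification on each Sobolev space. It is the divergence of a series computed from the spectrum of the field.

Second, we evaluate the series for standard covariance kernels. For Matérn fields of any regularity, identification on $H^\beta$ holds exactly when
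$$q+2\beta\ \ge\ p .$$
In particular, a scalar instrument suffices once $\beta\ge(p-1)/2$.

Lastly, we obtain matching upper and lower bounds on the estimation error for Matérn fields with $q<p$. The squared error is of order $1/\log n$ at the threshold and polynomially small above it. For $\beta>p/2$, a series estimator attains the optimal rate without knowing the density.

Section 2 introduces the model and reviews earlier work. Section 3 treats identification, Section 4 treats estimation, and Section 5 discusses limitations. All proofs appear in the appendices.

## 2 Background and problem setup

### 2.1 Instrumental variable problem setup

Let $X\in\mathbb T^p$ and $Z\in\mathbb T^q$, where $p,q\ge1$ and $\mathbb T^d$ is the unit cube with periodic boundary. Their joint density $f$, called the *design*, is continuous and positive. The outcome satisfies
$$Y=g(X)+U,\qquad \mathbb E[U\mid Z]=0. \tag{1}$$

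On either torus we use the real orthonormal basis $e_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, indexed by integer vectors. Write $h_j$ for the coefficients of $h$, and $\langle j\rangle=(1+|j|^2)^{1/2}$. For $\beta\ge0$, the Sobolev space $H^\beta$ has squared norm $\|h\|_\beta^2=\sum_j\langle j\rangle^{2\beta}h_j^2$.

**Definition 1 ($\beta$-completeness).** The design $f$ is *$\beta$-complete* if $h=0$ is the only $h\in H^\beta$ with $\mathbb E[h(X)\mid Z]=0$.

Two solutions of (1) differ by such an $h$. Hence $g$ is identified in $H^\beta$ if and only if $f$ is $\beta$-complete. The case $\beta=0$ is the usual $L^2$-completeness. The equation $\mathbb E[h(X)\mid Z]=0$ is equivalent to $Ah=0$, where
$$(Ah)_k=\iint h(x)\,e_k(z)\,f(x,z)\,dx\,dz,\qquad k\in\mathbb Z^q .$$

**Definition 2 (Gaussian random design).** Let $\sigma_{jk}>0$ satisfy $\sum\sigma_{jk}^2(1+|j|+|k|)^\epsilon<\infty$ for some $\epsilon>0$. With independent standard normal variables $\xi_{jk}$, define the continuous Gaussian field
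$$W(x,z)=\sum_{(j,k)\ne(0,0)}\sigma_{jk}\,\xi_{jk}\,e_j(x)e_k(z).$$
Let $f^0$ be a positive continuous density whose coefficients satisfy $\sum_{(j,k)\neq(0,0)}(f^0_{jk}/\sigma_{jk})^2<\infty$. The *Gaussian random design* is $f=f^0+W$, conditioned on $\min f>0$.

The conditioning event has positive probability, and $f$ integrates to one. Our main example is the *Matérn design*
$$\sigma_{jk}^2=\tau^2(1+|j|^2+|k|^2)^{-\gamma},\qquad \gamma>(p+q)/2. \tag{2}$$
Here $f^0$ can be any positive $C^\infty$ density, and the amplitude $\tau>0$ can be arbitrarily small.

**Notation.** The symbol $\|\cdot\|$ denotes an $L^2$, $\ell^2$ or operator norm. We set $\theta_{jk}=\sigma_{jk}/\sigma_{0k}$ for $k\ne0$. The space $V_J$ is spanned by $\{e_j:|j|\le J\}$, and $\Pi_J$ is the orthogonal projection onto it. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $J$, $k$, $g$ or the sample size $n$. "Almost surely" refers to the draw of $f$.

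### 2.2 Two baseline estimators

Given $n$ independent observations, let $\hat\mu_k=n^{-1}\sum_iY_ie_k(Z_i)$. By (1), $\mathbb E\hat\mu=Ag$. Let $|\cdot|_J$ be a weighted Euclidean norm on finitely many instrument frequencies, to be specified in Section 4.

**Known design.** The series minimum distance estimator is
$$\hat g_J=\arg\min_{h\in V_J}|\hat\mu-Ah|_J .$$

**Unknown design.** The plug-in estimator $\tilde g_J$ replaces $(Ah)_k$ by $n^{-1}\sum_ih(X_i)e_k(Z_i)$. It is a fixed-weight form of series two-stage least squares.

### 2.3 Related work

**Generic completeness.** Andrews (2017) shows that $L^2$-incomplete distributions are negligible in the sense of prevalence. Chen et al. (2014) fix the singular functions of an operator, draw its singular values at random, and obtain injectivity with probability one. These are the closest results to ours. Their constructions pair up bases of two abstract Hilbert spaces, which removes the dimensions from the problem. Under the random designs of Definition 2, the dimensions determine whether completeness has probability one or zero.

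**Few instruments.** In parametric models, nonlinear functions of an instrument have long been used to supply extra equations (Kelejian, 1971). Linear models with $q<p$ have been studied under sparsity (Pfister and Peters, 2022) and with sequential experiments (Ailer et al., 2023). Loh (2019) strengthens (1) to full independence and proves topologically generic identification with discrete instruments. We keep the conditional mean restriction and locate the exact boundary of identification.

**Rates of estimation.** The classical mildly ill-posed rate is $n^{-2\beta/(2\beta+2a+p)}$, where $a$ is the degree of ill-posedness. It is usually derived from a link condition, which compares $\|Ah\|$ with a Sobolev norm of order $-a$ (Chen and Reiss, 2011). No two-sided link condition holds for Matérn designs with $q<p$, because $A$ will be shown to have a kernel in $L^2$. Blundell et al. (2007) and Chen and Christensen (2018) instead assume ill-posedness and stability bounds on a sieve. We derive such bounds from the design and show that they are sharp.

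**Random measurements.** Hinrichs et al. (2021) study recovery on an ellipsoid from identically distributed Gaussian measurements. They find a transition at square summability of the semiaxes, which corresponds to $\beta=p/2$ below. Our upper bound uses the same division into head and tail coordinates. Our measurements become more diffuse as their frequency grows, and this produces the new threshold $\beta=(p-q)/2$. We quantify diffuseness by an effective rank, as in Bartlett et al. (2020).

## 3 Identification with a sharp order condition

We first state a criterion for general spectra and then evaluate it for standard kernels.

### 3.1 A zero–one law for completeness

**Assumption 1.** For every $j$ there is $c_j>0$ such that $c_j\le\theta_{jk}\le1$ for all $k\neq0$.

Each test function $e_k(Z)$ gives one linear equation for $g$. Define its *effective rank* on $H^\beta$ by
$$r_k(\beta)=\sum_{j\in\mathbb Z^p}\theta_{jk}^2\,\langle j\rangle^{-2\beta}.$$
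This counts the directions over which the equation is spread.

**Theorem 1.** *Let $f$ be a Gaussian random design satisfying Assumption 1, and let $\beta\ge0$.*

*(a) If $\sum_{k\ne0}1/r_k(\beta)=\infty$, then $f$ is almost surely $\beta$-complete.*

*(b) If $\sum_{k\ne0}1/r_k(\beta)<\infty$, then $\{h\in H^\beta:Ah=0\}$ almost surely has infinite dimension. When $\beta>0$, it contains an infinite-dimensional space of functions that are Hölder of every order below $\beta$.*

Appendix B.2 contains the proof. It reveals the equations one at a time and tracks how much of a fixed direction remains undetermined.

### 3.2 The order condition for standard kernels

**Corollary 1.** *For each spectrum below, $f$ is $\beta$-complete with probability one if the stated condition holds, and with probability zero otherwise.*

| Field | $\sigma_{jk}^2$ proportional to | Condition |
|---|---|---|
| Matérn | $(1+\lvert j\rvert^2+\lvert k\rvert^2)^{-\gamma}$ | $q+2\beta\ge p$ |
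| Anisotropic, with $p/\gamma_1+q/\gamma_2<2$ | $(1+\lvert j\rvert^{2\gamma_1}+\lvert k\rvert^{2\gamma_2})^{-1}$ | $(\gamma_1/\gamma_2)\,q+2\beta\ge p$ |
| Poisson kernel | $\exp\big(-\lambda\sqrt{\lvert j\rvert^2+\lvert k\rvert^2}\big)$ | $2q+2\beta\ge p$ |
| Squared exponential | $\exp\big(-\lambda(\lvert j\rvert^2+\lvert k\rvert^2)\big)$ | always |

The calculation is in Appendix A. For Matérn designs, the classical rule $q\ge p$ is exactly the condition for $L^2$-completeness. It is also exactly the condition for bounded completeness, because Theorem 1(b) supplies continuous null functions whenever $q<p$. However, no nonzero null function has $(p-q)/2$ derivatives in $L^2$. An incomplete design can therefore identify every sufficiently smooth structural function.

The following heuristic explains the threshold. There are about $K^q$ equations with $|k|\asymp K$, each spread over about $K^p$ coefficients of $h$. Cancelling a fixed discrepancy in all of them takes a correction at frequency $K$ of squared norm $K^{q-p}$. Its squared $H^\beta$ norm is $K^{q+2\beta-p}$. These costs are summable over dyadic $K$ exactly when $q+2\beta<p$.

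## 4 Estimation with fewer instruments than treatments

Throughout this section, $f$ is the Matérn design (2) and $q<p$. Define
$$R_n(f,\beta)=\inf_{\hat g}\ \sup\ \mathbb E\|\hat g-g\|^2 .$$
The supremum is over models (1) with design $f$, $\|g\|_\beta\le1$ and $\mathbb E[U^2\mid Z]\le1$. The estimator may depend on $f$.

### 4.1 Minimax rates

Set $b=\gamma-q/2$. For $\beta>(p-q)/2$, set
$$a=b\cdot\max\Big\{\frac pq,\ \frac{2\beta}{q+2\beta-p}\Big\}.$$

**Theorem 2.** *Fix $\beta\ge0$. Almost surely, as $n\to\infty$,*
$$R_n(f,\beta)\asymp\begin{cases}1,&\beta<(p-q)/2,\\[2pt] 1/\log n,&\beta=(p-q)/2,\\[2pt] n^{-2\beta/(2\beta+2a+p)},&\beta>(p-q)/2,\ \beta\ne p/2,\\[2pt] \big((\log n)^{2b/q}/n\big)^{2\beta/(2\beta+2a+p)},&\beta=p/2.\end{cases}$$
*The implied constants may depend on $f$.*

For $\beta>p/2$, the degree of ill-posedness is $bp/q$. Below $p/2$ it depends on the smoothness of $g$, and it diverges as $\beta$ approaches the identification threshold.

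Appendix C.4 derives the theorem from two propositions. To state them, let $\eta=q-\max\{p-2\beta,0\}$ and suppose $\eta\ge0$. Define
$$K_J=\begin{cases}J^{p/q},&\beta>p/2,\\ (J^p\log J)^{1/q},&\beta=p/2,\\ J^{2\beta/\eta},&\beta<p/2,\ \eta>0,\\ \exp(J^{2\beta}),&\eta=0.\end{cases}$$
This is the instrument frequency needed to resolve $g$ up to frequency $J$.

For a large constant $C_0$, let $B_J=\{k:C_0K_J<|k|\le2C_0K_J\}$ if $\eta>0$, and $B_J=\{k:K_J^{1/2}<|k|\le K_J\}$ if $\eta=0$. The estimators of Section 2.2 use
$$|y|_J^2=\frac1{S_J}\sum_{k\in B_J}\frac{y_k^2}{|k|^q\sigma_{0k}^2},\qquad S_J=\sum_{k\in B_J}|k|^{-q}. \tag{3}$$

The first proposition says that these frequencies suffice.

**Proposition 1.** *Almost surely, for all large dyadic $J$,*
$$|Ah|_J\gtrsim\|h\|\quad\text{for all }h\in V_J,\qquad |A(h-\Pi_Jh)|_J\lesssim J^{-\beta}\|h\|_\beta\quad\text{for all }h\in H^\beta .$$

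The second gives many smooth directions that the instrument barely detects. For a small constant $c_0>0$, let $L_J=c_0K_J$ if $\eta>0$, and $L_J=K_J^{c_0}$ if $\eta=0$.

**Proposition 2.** *Almost surely, for all large dyadic $J$, there are $L^2$-orthonormal functions $v_1,\dots,v_N$ with $N\asymp J^p$ such that*
$$\|Av_i\|\lesssim L_J^{-b}\quad\text{for all }i,\qquad \|h\|_\beta\lesssim J^\beta\|h\|\quad\text{for all }h\in\operatorname{span}(v_1,\dots,v_N).$$

Their proofs occupy Appendices C.2 and C.3.

### 4.2 Estimation with an unknown design

**Proposition 3.** *Suppose $\eta\ge0$. Let $J\to\infty$ through dyadic values, with $K_J^{2b+q}J^p=o(n)$ and $K_J^{2b+q}J^{2\beta}\lesssim n$. Almost surely, $\|\tilde g_J-g\|^2=O_P(J^{-2\beta})$, uniformly over the models in the definition of $R_n$.*

Appendix C.5 proves this statement. If $\beta>p/2$, the choice $J\asymp n^{1/(2\beta+2a+p)}$ is admissible. If $\beta=(p-q)/2$, we may take $J^{2\beta}$ to be a small multiple of $\log n$. In both cases the plug-in estimator attains the rate of Theorem 2 in probability. For the intermediate values of $\beta$, taking $J$ to be a small power of $n$ gives a polynomial rate.

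## 5 Discussion

For Matérn random designs, the nonparametric order condition is $q+2\beta\ge p$. Above this threshold a shortage of instruments leaves identification intact and slows estimation by the amount given in Theorem 2. The slowdown is substantial when $p/q$ is large, and the constants can be poor when $\tau$ is small.

The results concern almost every design in a Gaussian model on a periodic domain. They do not certify completeness of a particular design. Two questions remain open here. One is whether the same threshold holds for other random densities, such as those proportional to $e^W$. The other is the optimal rate with an unknown design when $(p-q)/2<\beta\le p/2$.

## Appendix A. Examples of Gaussian random designs

We prove Corollary 1. In all four examples, $\theta_{jk}\le1$ and $\theta_{jk}$ is nondecreasing in $|k|$. Thus Assumption 1 holds.

For the Matérn and anisotropic fields, respectively,
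$$\theta_{jk}^2=\Big(1+\frac{|j|^2}{\langle k\rangle^2}\Big)^{-\gamma},\qquad \theta_{jk}^2=\Big(1+\frac{|j|^{2\gamma_1}}{1+|k|^{2\gamma_2}}\Big)^{-1},$$
with $2\gamma>p$ and $2\gamma_1>p$. For the Poisson kernel, $-\log\theta_{jk}^2\asymp\min\{|j|^2/|k|,|j|\}$. For the squared exponential, $\theta_{jk}^2=e^{-\lambda|j|^2}$.

Set $\ell_k=|k|^\alpha$, where $\alpha$ equals $1$, $\gamma_2/\gamma_1$, $1/2$ and $0$ in the four cases. The formulas above give
$$\theta_{jk}\gtrsim1\quad\text{for }|j|\le\ell_k,\qquad \sum_{|j|>\ell_k}\theta_{jk}^2\lesssim\ell_k^p .$$
It follows that $r_k(\beta)\asymp\sum_{|j|\le\ell_k}\langle j\rangle^{-2\beta}$. This is of order $|k|^{\alpha(p-2\beta)}$ if $\beta<p/2$, and is $O(\log(2+|k|))$ otherwise. Hence $\sum_k1/r_k(\beta)$ diverges exactly when $\alpha(p-2\beta)\le q$. Theorem 1 now gives the table. ∎

## Appendix B. Proofs for Section 3

By the Cameron–Martin theorem, the law of $f$ is absolutely continuous with respect to that of $1+W$. Almost sure statements about $A$ can therefore be proved with $1+W$ in place of $f$, without conditioning on positivity. We do so for Theorem 1 and Propositions 1 and 2. The rows of $A$ are then independent, and
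$$(Ah)_k=\sigma_{0k}\sum_j\theta_{jk}\xi_{jk}h_j,\qquad k\ne0. \tag{4}$$

### B.1 The effect of one equation

**Lemma 1.** *Let $G$ be a centered Gaussian vector in $\ell^2$ with covariance $\Sigma$, where $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma=t>0$.*

*(a) For every $u$, $\ \mathbb E\big[\langle u,G\rangle^2/\|G\|^2\big]\ge2\langle u,\Sigma u\rangle/(\pi t)$.*

*(b) Let $P$ be an orthogonal projection whose kernel has dimension at most $d<t-3$. For every unit vector $u$,*
$$\mathbb E\frac{\langle u,PG\rangle^2}{\|PG\|^2}\le\frac1{t-d-3}.$$

*Proof.* For (a), the Cauchy–Schwarz inequality gives
$$\tfrac2\pi\langle u,\Sigma u\rangle=(\mathbb E|\langle u,G\rangle|)^2\le\mathbb E\frac{\langle u,G\rangle^2}{\|G\|^2}\cdot\mathbb E\|G\|^2,$$
and $\mathbb E\|G\|^2=t$.

For (b), the eigenvalues $\lambda_l$ of $P\Sigma P$ lie in $[0,1]$ and sum to at least $t-d$. In its eigenbasis, $PG=(\sqrt{\lambda_l}\zeta_l)_l$ with independent standard normal $\zeta_l$. Cross terms vanish by symmetry, so the expectation equals
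$$\sum_iu_i^2\,\mathbb E\frac{\lambda_i\zeta_i^2}{\sum_l\lambda_l\zeta_l^2}\le\sup_i\mathbb E\frac1{\sum_{l\ne i}\lambda_l\zeta_l^2}.$$
Use $1/x=\int_0^\infty e^{-sx}ds$, together with $1+2s\lambda\ge(1+2s)^\lambda$ for $\lambda\in[0,1]$. The last expectation is then
$$\int_0^\infty\prod_{l\ne i}(1+2s\lambda_l)^{-1/2}ds\le\int_0^\infty(1+2s)^{-(t-d-1)/2}ds=\frac1{t-d-3}.\qquad∎$$

### B.2 Proof of Theorem 1

Identify $H^\beta$ with $\ell^2$ through $u_j=\langle j\rangle^\beta h_j$, and let $\delta_j$ be the coordinate vectors. By (4), the equations with $k\ne0$ read $\langle G_k,u\rangle=0$, where
$$G_k=\big(\theta_{jk}\langle j\rangle^{-\beta}\xi_{jk}\big)_j .$$
The covariance $\Sigma_k$ of $G_k$ is diagonal, with norm at most one and trace $r_k(\beta)$. Enumerate these vectors as $G_1,G_2,\dots$, with traces $r_1,r_2,\dots$. Let $\mathcal N$ be their common orthogonal complement, and let $P$ be the projection onto $\mathcal N$.

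**Part (a).** Let $P_i$ project onto $\{G_1,\dots,G_i\}^\perp$, so that $P_i\to P$ strongly. Fix $j$ and put $x_i=\|P_i\delta_j\|^2$. With $u=P_{i-1}\delta_j$, one step of Gram–Schmidt gives
$$x_{i-1}-x_i=\frac{\langle u,G_i\rangle^2}{\|P_{i-1}G_i\|^2}\ge\frac{\langle u,G_i\rangle^2}{\|G_i\|^2}.$$
The $j$th coordinate of $u$ is $x_{i-1}$. By Assumption 1, $\langle u,\Sigma_iu\rangle\ge c_j^2\langle j\rangle^{-2\beta}x_{i-1}^2$. Since $u$ is independent of $G_i$, Lemma 1(a) yields
$$\mathbb E[x_{i-1}-x_i]\ge\frac{2c_j^2\langle j\rangle^{-2\beta}}{\pi r_i}\,\mathbb E\|P\delta_j\|^4 .$$
The left side sums to at most one, whereas $\sum1/r_i=\infty$. Thus $P\delta_j=0$ almost surely. This holds for each of the countably many $j$, so $\mathcal N=\{0\}$ almost surely.

**Part (b), dimension.** Choose the enumeration so that $r_i$ is nondecreasing. Summability of $1/r_i$ then implies $i/r_i\to0$. Take $i_0$ so large that $r_i-i-3\ge r_i/2$ for all $i\ge i_0$.

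Let $Q$ project onto $\{G_i:i\ge i_0\}^\perp$. Apply Gram–Schmidt to these vectors, using Lemma 1(b) conditionally at each step. For every $j$ we obtain
$$\mathbb E\|(I-Q)\delta_j\|^2\le\varepsilon(i_0):=\sum_{i\ge i_0}2/r_i .$$
Average $\|(I-Q)\delta_j\|^2$ over $m$ distinct indices $j$. The average is at least $1-\operatorname{rank}(Q)/m$. Letting $m\to\infty$, Fatou's lemma shows that $Q$ has finite rank with probability at most $\varepsilon(i_0)$.

The space $\mathcal N$ has finite codimension in the range of $Q$. Hence $\mathbb P(\dim\mathcal N<\infty)\le\varepsilon(i_0)$, which tends to zero as $i_0\to\infty$. The remaining equation $(Ah)_0=0$ removes at most one dimension.

**Part (b), regularity.** We use the classical smoothing effect of random signs (Kahane, 1985). Let $D$ be a diagonal operator with independent uniform signs $\epsilon_j$, independent of $\xi$. The sequences $(DG_k)$ and $(G_k)$ have the same law. Consequently, $P\delta_l$ has the same law as $DPD\delta_l=\epsilon_lDP\delta_l$.

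Condition on $u=P\delta_l$. Since $|e_j|\le\sqrt2$, Khintchine's inequality shows that $\sum_j\epsilon_ju_je_j$ lies almost surely in every $L^s$ with $s<\infty$. By Sobolev embedding, $\sum_j\epsilon_ju_j\langle j\rangle^{-\beta}e_j$ is Hölder of every order below $\beta$. The same therefore holds almost surely for the function represented by $P\delta_l$.

The vectors $P\delta_l$ span a dense subspace of $\mathcal N$. Their span has infinite dimension, and so does its intersection with $\{(Ah)_0=0\}$. ∎

## Appendix C. Proofs for Section 4

### C.1 Effective ranks at a given resolution

Fix $J$ and put $m=\dim V_J\asymp J^p$. Let $w_j=1$ for $|j|\le J$ and $w_j=(J/|j|)^\beta$ otherwise. We now represent $h$ by the coordinates $u_j=h_j/w_j$. Then
$$\|h\|_\beta\lesssim J^\beta\|u\|,\qquad \|\Pi_Ju\|\le\|h\|,\qquad \|u-\Pi_Ju\|\le J^{-\beta}\|h\|_\beta . \tag{5}$$
For $k\neq0$, we have $(Ah)_k=\sigma_{0k}\langle G_k,u\rangle$ with $G_k=(\theta_{jk}w_j\xi_{jk})_j$. The covariance of $G_k$ has norm at most one and trace $t_k=\sum_j\theta_{jk}^2w_j^2$.

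If $|j|\le|k|$, then $2^{-\gamma}\le\theta_{jk}^2\le1$. Otherwise $\theta_{jk}^2\lesssim(|k|/|j|)^{2\gamma}$, where $2\gamma>p$. Thus, for $|k|\ge2J$,
$$t_k\asymp\sum_{|j|\le|k|}w_j^2\asymp\begin{cases}J^p,&\beta>p/2,\\ J^p\log(|k|/J),&\beta=p/2,\\ J^{2\beta}|k|^{p-2\beta},&\beta<p/2.\end{cases}$$
Substitute the definition of $K_J$. For large $J$ and $J^{(p+q)/(2q)}\le|k|\le K_J^2$, we get
$$t_k\asymp\begin{cases}|k|^q(K_J/|k|)^\eta,&\eta>0,\\ |k|^q\log K_J,&\eta=0.\end{cases} \tag{6}$$

We also have $K_J^q\ge J^p$ for large $J$. Moreover, $S_J\asymp1$ if $\eta>0$, and $S_J\asymp\log K_J$ if $\eta=0$. In particular, (3) gives
$$|y|_J^2\lesssim K_J^{2b}\sum_{k\in B_J}y_k^2. \tag{7}$$

### C.2 Proof of Proposition 1

Let $M$ have rows $(S_J|k|^q)^{-1/2}G_k$ for $k\in B_J$, so that $|Ah|_J=\|Mu\|$. Its entries are independent centered Gaussians with variances at most $1/\nu$, where $\nu=S_J\min_{k\in B_J}|k|^q$. If $\eta>0$, then $\nu\gtrsim C_0^qm$ with a constant independent of $C_0$. If $\eta=0$, then $\nu/m\to\infty$.

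**Lower bound on $V_J$.** For a unit vector $u$ supported on $|j|\le J$, we can write $\|Mu\|^2=\sum_ks_k\zeta_k^2$. Here the $\zeta_k$ are independent standard normals, $0\le s_k\le1/\nu$, and $2^{-\gamma}\le\sum_ks_k\le1$. By Bernstein's inequality, $\|Mu\|^2$ is within $2^{-\gamma-2}$ of its mean, except with probability $2e^{-c\nu}$.

The unit sphere of $\mathbb R^m$ has a $1/4$-net of size at most $9^m$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin, 2018, Section 4.4). Therefore $\|Mu\|^2\ge2^{-\gamma-1}$ for all such $u$, except with probability $2\cdot9^me^{-c\nu}$. For $C_0$ large, this probability is at most $2e^{-m}$.

**Upper bound.** Latała (2005) proves that a matrix with independent centered entries satisfies
$$\mathbb E\|M\|\lesssim\max_k\Big(\sum_j\mathbb EM_{kj}^2\Big)^{1/2}+\max_j\Big(\sum_k\mathbb EM_{kj}^2\Big)^{1/2}+\Big(\sum_{k,j}\mathbb EM_{kj}^4\Big)^{1/4}.$$
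The inequality extends to countably many columns by monotone convergence.

The sum of variances in row $k$ is $t_k/(S_J|k|^q)$, which is $O(1)$ by (6). The sum in each column is at most one. Finally,
$$\sum_{k,j}\mathbb EM_{kj}^4\le3\sum_{k\in B_J}\frac1{S_J|k|^q}\cdot\frac{t_k}{S_J|k|^q}\lesssim1 .$$
Thus $\mathbb E\|M\|\lesssim1$. Gaussian concentration gives $\|M\|\le\mathbb E\|M\|+1$, except with probability $e^{-\nu/2}$. The last inequality in (5) now gives the second claim.

Both failure probabilities are summable over dyadic $J$, so the Borel–Cantelli lemma completes the proof. ∎

### C.3 Proof of Proposition 2

**Step 1: low frequencies determine little of $V_J$.** Order the vectors $G_k$ with $0<|k|\le L_J$ by increasing $|k|$. Let $\phi_1,\phi_2,\dots$ be their Gram–Schmidt orthonormalization, and let $P$ project onto their orthogonal complement. With $T_i=\|\Pi_J\phi_i\|^2\in[0,1]$,
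$$\operatorname{tr}(P\Pi_JP)=m-\sum_iT_i .$$

Choose $c_1>0$ so that at most $m/16$ indices satisfy $|k|\le c_1J^{p/q}$ when $J$ is large. For those indices we use $T_i\le1$.

For the other indices, (6) applies, and the position $i$ of $k$ is at most $(3|k|)^q$. If $c_0$ is small and $J$ is large, then $t_k-i-3\ge t_k/2$. Summing Lemma 1(b) over the $m$ coordinate vectors of $V_J$ gives
$$\mathbb E[T_i\mid\text{earlier rows}]\le2m/t_k .$$
Over these indices, (6) also yields
$$\sum_k\frac1{t_k}\lesssim\begin{cases}K_J^{-\eta}\sum_{0<|k|\le L_J}|k|^{\eta-q}\lesssim c_0^\eta,&\eta>0,\\[2pt] \log L_J/\log K_J=c_0,&\eta=0.\end{cases}$$
The implied constants do not depend on $c_0$.

Taking $c_0$ small, we obtain deterministic bounds on the conditional means of all the $T_i$ whose sum is at most $m/8$. Since $e^x\le1+(e-1)x$ on $[0,1]$, iterated conditioning gives
$$\mathbb P\Big(\sum_iT_i\ge m/2\Big)\le\exp\Big(-\frac m2+\frac{(e-1)m}8\Big)\le e^{-m/4}.$$

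**Step 2: a smooth undetected subspace.** Outside this event, $P\Pi_JP$ has trace at least $m/2$, rank at most $m$, and eigenvalues in $[0,1]$. At least $m/3$ of its eigenvalues are therefore at least $1/4$. On the span of the corresponding eigenvectors, $Pu=u$ and $\|u\|\le2\|\Pi_Ju\|$.

Let $V$ be the space of functions in this span that also satisfy $(Ah)_0=0$. Then $m/3-1\le\dim V\le m$. By (5), every $h\in V$ satisfies
$$\|h\|_\beta\lesssim J^\beta\|h\|,\qquad (Ah)_k=0\quad\text{for }|k|\le L_J .$$

**Step 3: the remaining frequencies.** Choose an $L^2$-orthonormal basis $(v_i)$ of $V$ as a measurable function of the rows $|k|\le L_J$, and condition on those rows. For $|k|>L_J$, the vectors $((Av_i)_k)_i$ are independent centered Gaussians with covariance at most $\sigma_{0k}^2I$. Hence $\sum_i\|Av_i\|^2$ has conditional mean and variance at most
$$m\sum_{|k|>L_J}\sigma_{0k}^2\lesssim mL_J^{-2b},\qquad 2m\sum_{|k|>L_J}\sigma_{0k}^4\lesssim mL_J^{-4b-q},$$
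respectively. By Chebyshev's inequality, $\sum_i\|Av_i\|^2\lesssim mL_J^{-2b}$ except with probability $O(1/m)$.

Keep the half of the basis with the smallest values of $\|Av_i\|$. These functions have the required properties. The failure probabilities are again summable over dyadic $J$. ∎

### C.4 Proof of Theorem 2

First suppose $\eta\ge0$. Fix a positive continuous design $f$ for which Propositions 1 and 2 hold. Let $J_n$ be the largest dyadic $J$ with
$$J^{2\beta+p}K_J^{2b}\le n. \tag{8}$$
Substituting $K_J$ shows that $J_n^{-2\beta}$ has the order claimed in the theorem.

Because $f$ is bounded above and below, $\mathbb E[h(X)^2\mid Z]\lesssim\|h\|^2$ for every $h$. In particular, $\mathbb E[Y^2\mid Z]\lesssim1$.

**Upper bound.** Take $J=J_n$. For any $\varphi=\sum_{k\in B_J}y_ke_k$, we have $\operatorname{Var}(Y\varphi(Z))\lesssim\|y\|^2$. The covariance of $(\hat\mu_k)_{k\in B_J}$ thus has operator norm $O(1/n)$.

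Let $\mathcal L$ be the linear map that sends $y$ to $\arg\min_{h\in V_J}|y-Ah|_J$. By Proposition 1, $\|\mathcal Ly\|\lesssim|y|_J$, and $\mathcal LAh=h$ on $V_J$. Therefore
$$\hat g_J-\Pi_Jg=\mathcal LA(g-\Pi_Jg)+\mathcal L(\hat\mu-Ag).$$
The first term has norm $O(J^{-\beta})$ by Proposition 1. By (7), $\mathcal L$ has Euclidean operator norm $O(K_J^b)$, and its rank is $m$. The second term thus has expected squared norm $O(mK_J^{2b}/n)$, which is $O(J^{-2\beta})$ by (8). Since $\|g-\Pi_Jg\|\le J^{-\beta}$, the upper bound follows.

**Lower bound.** Choose a fixed dyadic $\Lambda\ge2$ such that $L_{\Lambda J}\ge K_{2J}$ for all large $J$. Set $J=\Lambda J_n$. Maximality of $J_n$ gives $n\le J^{2\beta+p}L_J^{2b}$. With the functions of Proposition 2, define
$$g_\omega=\rho\sum_{i=1}^N\omega_iv_i,\qquad \omega\in\{-1,1\}^N,\qquad \rho^2=cJ^{-2\beta-p}.$$
For a small constant $c$, every $g_\omega$ satisfies $\|g_\omega\|_\beta\le1$.

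Following the reduction of Chen and Reiss (2011), let
$$Y=\mathbb E[g_\omega(X)\mid Z]+\zeta,$$
where $\zeta\sim N(0,1/2)$ is independent of $(X,Z)$. The error $U=Y-g_\omega(X)$ has conditional mean zero given $Z$. Also $\mathbb E[U^2\mid Z]\le1/2+O(\|g_\omega\|^2)\le1$ for large $n$. These are therefore admissible models.

By Parseval's identity, $\mathbb E\big[\mathbb E[h(X)\mid Z]^2\big]\le\|Ah\|^2/\min f$. If two sign vectors differ only in coordinate $i$, the Kullback–Leibler divergence between their sample distributions is at most
$$4n\rho^2\|Av_i\|^2/\min f\lesssim n\rho^2L_J^{-2b}\le c .$$
Decrease $c$ so that this divergence is at most one. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has worst-case expected Hamming error at least a constant times $N$.

Apply this to $\hat\omega_i=\operatorname{sign}\langle\hat g,v_i\rangle$. Each wrong sign contributes at least $\rho^2$ to $\|\hat g-g_\omega\|^2$. Hence $R_n\gtrsim N\rho^2\asymp J_n^{-2\beta}$.

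**The unidentified case.** If $\eta<0$, Corollary 1 gives a nonzero $h\in H^\beta$ with $Ah=0$. For a small fixed $\rho$, the outcome $Y=\zeta$ is admissible with both $g=\rho h$ and $g=-\rho h$. Thus $R_n\ge\rho^2\|h\|^2$. The zero estimator gives $R_n\le1$. ∎

### C.5 Proof of Proposition 3

Let $\hat A$ be the empirical version of $A$, restricted to rows $B_J$ and columns $|j|\le J$. It has $O(K_J^qJ^p)$ entries, each with variance at most $4/n$. By (7) and a Frobenius norm bound,
$$\mathbb E\sup_{h\in V_J,\ \|h\|=1}|(\hat A-A)h|_J^2\lesssim K_J^{2b+q}J^p/n\to0 .$$
With probability tending to one, Proposition 1 therefore gives $|\hat Ah|_J\gtrsim\|h\|$ on $V_J$. On this event,
$$\|\tilde g_J-\Pi_Jg\|\lesssim|y|_J,\qquad y_k=\frac1n\sum_i\big(Y_i-\Pi_Jg(X_i)\big)e_k(Z_i).$$
Here $|\mathbb Ey|_J=|A(g-\Pi_Jg)|_J\lesssim J^{-\beta}$ by Proposition 1. By (7), $\mathbb E|y-\mathbb Ey|_J^2\lesssim K_J^{2b+q}/n\lesssim J^{-2\beta}$. Markov's inequality and the bound $\|g-\Pi_Jg\|\le J^{-\beta}$ finish the proof. ∎
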